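# A Fourth-Root Law for Network Utility Maximization with Event Triggered Communication

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines, up to logarithmic factors, how many messages are needed to solve a network utility maximization (NUM) problem to relative accuracy ε. The utilities have short descriptions and relative curvature between two positive constants, which covers weighted α-fairness for every fixed α > 0. On every network, an asynchronous protocol reaches expected accuracy ε with Õ(ε^{-1/4}) expected messages per source–link pair on average, and it never overloads a link. Conversely, on some bounded-degree networks, every protocol with short messages and polynomial running time needs Ω̃(ε^{-1/4}) messages per pair, whatever its triggering rule and even if links measure their loads for free. Periodic communication needs Ω(ε^{-1/2}) messages per pair in the worst case.

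## I. INTRODUCTION

In a NUM problem, sources share capacitated links and seek the rates of largest total utility [1]. When nodes run on batteries, the main cost of a distributed solution is the number of transmissions. Event triggered algorithms try to lower this cost by letting nodes stay silent most of the time. Wan and Lemmon designed such algorithms and reported savings of up to two orders of magnitude, insensitive to route length and link sharing [2]. Meng and Chen gave a discrete time barrier algorithm with source and link triggers [3], and a dual version followed [4]. In these works the savings are measured by simulation, and [3] observes that the cost rises sharply at high precision.

This leaves the basic question open: how few messages suffice for accuracy ε if any triggering rule may be used? Published complexity bounds mostly count rounds in which all nodes are active. Accelerated dual methods have guarantees that depend polynomially on the network data [5]. With at most logarithmic dependence, Õ(ε^{-2}) rounds suffice for α-fairness [6] and Õ(ε^{-1}) for unweighted proportional fairness [7]. Lower bounds for distributed optimization, such as [8]–[10], concern rounds or communication among a few servers. They do not give the average traffic on a sparse network.

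We answer the question for utilities with short descriptions and relative curvature bounded above and below. The contributions are as follows:

- an asynchronous, always feasible protocol with Õ(ε^{-1/4}) expected messages per pair on every network (Theorem 1);
- a worst-case lower bound of Ω(ε^{-1/2}) messages per pair for periodic protocols (Theorem 2);
- a worst-case lower bound of Ω̃(ε^{-1/4}) messages per pair for all protocols with short messages and polynomial running time (Theorem 3).

The protocol gathers data in clusters of radius about D and runs T iterations in which only sources on cluster boundaries transmit. This costs about D + T messages per pair. Restarting with fresh clusters reduces the error to about (DT)^{-2}. Solving programs inside random clusters goes back to [11], [12], and we use the clustering of [13]. The iteration combines a proximal primal–dual step in the style of [14] with the optimistic steps of [15].

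The lower bound turns a faint correlation between two Gaussian matrices into a change in an eigenvalue count, and then into the solvability of a linear system. It relies on a communication bound from [16] and an eigenvalue estimate from [17]. Encoding equations by packing constraints is related to [18], and summing over disjoint cuts is the method of [19].

*Notation:* The norm ‖·‖ is the Euclidean or operator norm. The symbols Õ, Ω̃ and Θ̃ hide polylogarithmic factors. "With high probability" means with probability tending to one as the dimension d grows.

## II. MATHEMATICAL BACKGROUND

### A. Optimistic Steps on a Simplex

Let 𝒫 be a probability simplex and μ⁰ ∈ 𝒫. Given vectors u⁰, u¹, …, put γ_t² = Σ_{k=1}^{t−1} ‖u^k − u^{k−1}‖² and choose

$$\nu^t\in\arg\min_{\nu\in\mathcal P}\ \langle\nu,u^{t-1}\rangle+\tfrac{\gamma_t}{2}\|\nu-\mu^{t-1}\|^2,\qquad \mu^t\in\arg\min_{\nu\in\mathcal P}\ \langle\nu,u^{t}\rangle+\tfrac{\gamma_t}{2}\|\nu-\mu^{t-1}\|^2. \tag{1}$$

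The point ν^t depends only on u⁰, …, u^{t−1}. The next lemma is a variant of a bound in [15].

*Lemma 1:* For every ν ∈ 𝒫, Σ_{t=1}^T ⟨ν^t − ν, u^t⟩ ≤ 3γ_{T+1}.

*Proof.* Write e = ‖u^t − u^{t−1}‖ and f = ‖ν^t − μ^t‖ ≤ √2. Use the optimality condition for μ^t with comparison point ν, and that for ν^t with comparison point μ^t. Adding them gives

$$\langle\nu^t-\nu,u^t\rangle\le\tfrac{\gamma_t}{2}\big(\|\nu-\mu^{t-1}\|^2-\|\nu-\mu^t\|^2\big)+ef-\tfrac{\gamma_t}{2}f^2 .$$

The first terms sum to at most γ_T. Since e² = γ_{t+1}² − γ_t², the remainder is at most ef − γ_{t+1}f²/2 + (γ_{t+1} − γ_t) ≤ 2(γ_{t+1} − γ_t). ■

### B. Random Clusters

Consider a graph with at most 2N nodes. Fix D ≥ 12 and put D′ = ⌈D log(2ND)⌉. Each node v independently draws an integer ξ_v ≥ 0 with Pr(ξ_v ≥ k) = (1 − 1/D)^k and caps it at D′. A node v′ joins the *head* v that maximizes ξ_v − dist(v′, v), with ties broken by the identifier of v [13].

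A cluster contains the shortest paths from its nodes to its head, so it has a spanning tree of depth at most D′. The clusters and trees are found in D′ exchanges between neighbors, by propagating the best value seen so far.

*Lemma 2:* The ball of radius two around a given node lies in one cluster with probability at least 1 − 6/D.

*Proof.* The cap changes some ξ_v with probability at most 1/D, so consider the uncapped variables. Given the other variables, let k_v be the least value of ξ_v for which v wins at the given node. Then Pr(ξ_v ≥ k_v + 5) = (1 − 1/D)⁵ Pr(ξ_v ≥ k_v). Summing over v, the winner leads by at least 5 with probability at least 1 − 5/D. A lead changes by at most 4 within distance two. ■

### C. Correlation Testing and Gaussian Matrices

*Fact 1* ([16], inequality (10)): Let Alice and Bob hold the two coordinates of independent standard Gaussian pairs with correlation ρ. For any interactive k-bit protocol, the relative entropy of the transcript law under ρ with respect to its law under correlation zero is at most ρ²k bits.

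By Pinsker's inequality, distinguishing the two cases with constant advantage takes Ω(ρ^{-2}) bits, even with public coins.

*Fact 2* ([17], Theorem 5): Let Z be a symmetric d × d matrix with independent N(0, (1 + δ_{ij})/d) entries on and above the diagonal. Let F(θ) be the mass of [θ, 2] under the semicircle law on [−2, 2]. If m/d has a limit in (0, 1), then the m-th largest eigenvalue of Z is F^{-1}(m/d) + O(√(log d)/d) in probability.

We also use the classical fact that ‖Z‖ → 2 in probability.

## III. PROBLEM FORMULATION

Source i uses the nonempty set ℒ_i of links, and link j carries the nonempty set 𝒮_j of sources. The problem is

$$\text{maximize}\ \sum_i U_i(s_i)\qquad\text{subject to}\qquad\sum_{i\in\mathcal S_j}s_i\le c_j\ \text{ for all } j,\qquad s_i>0 . \tag{2}$$

Messages travel between a source and the links it uses. Let N be the number of such pairs. For ε ∈ (0, 1/2), put Λ = log(NC/ε), where C ≥ 8 bounds the data as follows.

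*Assumption 1:* Each U_i is twice continuously differentiable, U_i′ > 0, and for a fixed K ≥ 1,

$$1/K\le -sU_i''(s)/U_i'(s)\le K\qquad(s>0).$$

The numbers c_j and U_i′(1) lie in [1, C]. Each capacity and each utility has a description of O(Λ) bits.

The weighted α-fair utilities [20], with U_i′(s) = ω_i s^{−α_i}, satisfy the curvature condition when α_i ∈ [1/K, K]. This includes the logarithmic utilities simulated in [3]. Hidden constants may depend on K, and we normalize U_i(1) = 0.

Let s\* be the optimum. Define

$$\Gamma(s)=\sum_i\big(U_i(s_i^*)-U_i(s_i)\big),\qquad W=\sum_i s_i^*U_i'(s_i^*).$$

A protocol is *ε-accurate* if its final rates are always feasible and satisfy EΓ ≤ εW. For weighted logarithms, W is the sum of the weights. For α-fair utilities with a common α ≠ 1, it is |1 − α| times the absolute optimal value in the usual normalization.

We count messages and do not charge for local computation. Two timing models are used.

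- In the *asynchronous model*, messages have arbitrary finite delays. A node knows its own data, its neighbors, a unique O(Λ)-bit identifier, and N, C, K, ε.
- In the stronger *clocked model*, nodes also share a clock and random coins. In each period, every link measures its load exactly and for free, and may send messages. Then every source may send messages and change its rate. Decisions may depend on the entire local history.

The upper bound is proved in the first model and the lower bounds in the second. A clocked protocol is *periodic* if every link sends to each of its sources in every period until a common stopping time.

## IV. CONVERGENCE ANALYSIS FOR A CLUSTERED EVENT TRIGGERED ALGORITHM

### A. Utility Coordinates

At the optimum, U_i′(s_i\*) = Σ_{j∈ℒ_i} p_j for prices p_j ≥ 0. A link with positive price is full, so it carries a source of rate at least 1/N. Hence p_j ≤ CN^K and s_i\* ≥ (CN^{K+1})^{−K}.

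Let σ be the largest power of two not exceeding this bound. We restrict all rates to I = [σ, C], whose logarithmic length is O(Λ). On I, the quantities |U_i|, U_i′ and 1/U_i′ are at most e^{O(Λ)}, and so is 1/W.

We use the utility level u = U_i(s) as the variable. The inverse function s_i(u) is convex, so the capacity constraints remain convex. Define

$$x_i(u)=\log s_i(u),\qquad w_i(u)=s_i(u)\,U_i'(s_i(u)),\qquad B_i(u,v)=\int_v^u\big(x_i(t)-x_i(v)\big)\,dt .$$

Then x_i′ = 1/w_i, and B_i is a Bregman divergence. Also w_i′ = 1 + sU_i″/U_i′, so

$$|w_i'|\le K,\qquad B_i(u,v)\ge\frac{(u-v)^2}{2\max_{[u,v]}w_i}. \tag{3}$$

*Lemma 3:* If s is feasible with entries in I, and u_i = U_i(s_i), then

$$\sum_iB_i(u_i^*,u_i)=O(\Lambda\,\Gamma(s)),\qquad\sum_iw_i(u_i)=O(W+\Gamma(s)).$$

*Proof.* Put G_i = u_i\* − u_i − U_i′(s_i\*)(s_i\* − s_i). First-order optimality gives Σ_i G_i ≤ Γ(s).

Drop the index i, and regard w as a function of ξ = log s. Its logarithm is K-Lipschitz. Let J be the interval between x = log s and x\* = log s\*. The lower curvature bound gives

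$$G\ge\int_Jw(\xi)\big(1-e^{-|\xi-x^*|/K}\big)\,d\xi,\qquad\text{while}\qquad B(u^*,u)=\int_J|\xi-x|\,w(\xi)\,d\xi .$$

If |J| ≤ 1, then w is within a factor e^K of w(u\*) on J. Thus G = Ω(w(u\*)|J|²), B = O(w(u\*)|J|²), and w(u) = O(w(u\*)).

If |J| > 1, the integral of w over the half unit next to x\* is at most e^K times its integral over the following half unit. Thus G = Ω(∫_J w) = Ω(|u − u\*|). Moreover B ≤ |J||u − u\*| and w(u) ≤ w(u\*) + K|u − u\*|. Summing over i proves both claims. ■

### B. Communication Protocol

Initially every rate is the largest power of two not exceeding 1/N. The protocol then runs in stages, with parameters D, T and a fixed below. A stage starts from feasible rates s° with utility levels u°.

The nodes first compute P = ⌈log₂(ND)⌉ fresh independent clusterings of the source–link graph. A link is assigned to the first clustering in which it and all its sources lie in one cluster. The links assigned to the same cluster form a *group*, managed by the head of that cluster. An unassigned link forms a group by itself and is its own head.

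A source belongs to the groups of its links. Let m_i be the number of these groups, and call source i *split* if m_i > 1.

By Lemma 2, a link is unassigned with probability at most 2^{−P} ≤ 1/(ND). A source is not split if its ball of radius two lies in one cluster of the first clustering. It also belongs to at most one group per clustering. Therefore

$$\mathrm E\big[m_i\mathbf 1\{m_i>1\}\big]\le(6P+1)/D=O(\Lambda/D). \tag{4}$$

For a group g, let X_g be the compact convex set of utility levels of its sources whose rates lie in I and satisfy the constraints of the links in g. Traffic between a head and its group follows the cluster tree.

**Algorithm 1: One Stage at Source i**

1) Send the description of U_i and the rate s_i° to the heads of all its groups.
2) If i is split, let u_i⁰ ∈ ℝ^{m_i} have all entries u_i°. For t = 1, …, T, compute ν_i^t by (1), send ν_{ig}^t to the head of g, and wait for the replies u_i^t = (u_{ig}^t)_g.
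3) When every head has proposed a rate, let s_i⁺ be the smallest proposal. Set the rate to min(s_i°, s_i⁺) and notify all links in ℒ_i.
4) A link acknowledges once all its sources have notified it. When all links in ℒ_i have acknowledged, set the rate to s_i⁺ and enter the next stage.

**Algorithm 2: One Stage at the Head of Group g**

1) Collect the source data and the capacities and source lists of the links in g. Set u_{ig}⁰ = u_i°.
2) For t = 1, …, T, wait for ν_{ig}^t from the split sources, and take ν_{ig}^t = 1 for the others. Compute
$$(u_{ig}^t)_i\in\arg\max_{u\in X_g}\ \sum_i\nu_{ig}^tu_i-a\sum_{i\text{ split}}B_i(u_i,u_{ig}^{t-1}), \tag{5}$$
and return u_{ig}^t to the split sources only.
3) Propose the rate s_i(ū_{ig}) to each source i, where ū_{ig} = T^{-1} Σ_{t=1}^T u_{ig}^t.

Transmitted values of ν and u are rounded to multiples of a power of two δ = e^{−Θ(Λ)} ≤ σ. Proposed rates are rounded down to this grid. Every step, including each exchange in the clustering, is triggered by the arrival of the messages it needs.

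### C. Accuracy and Message Count

*Theorem 1:* Under Assumption 1, the parameters can be chosen so that the protocol is ε-accurate on every network in the asynchronous model. It sends O(NΛ⁵ε^{-1/4}) messages of O(Λ) bits in expectation, and no link is overloaded at any time. If each message takes at most one time unit, with no queueing, it stops in time O(Λ⁶ε^{-1/2}).

*Proof.* We first check feasibility. The average ū_g lies in X_g, and each source takes its smallest proposal. Hence s⁺ is feasible. Suppose a link has acknowledged one stage but not the next. Each of its sources has already dropped to at most its rate for that stage, and cannot exceed this rate before the next acknowledgment. The same holds for the initial rates before the first acknowledgment. So the link is never overloaded.

Next we analyze one stage, ignoring rounding for now. The restriction of u\* to group g lies in X_g. Optimality in (5) and the three-point identity give

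$$\sum_i\nu_{ig}^t(u_i^*-u_{ig}^t)\le a\sum_{i\text{ split}}\Big[B_i(u_i^*,u_{ig}^{t-1})-B_i(u_i^*,u_{ig}^t)-B_i(u_{ig}^t,u_{ig}^{t-1})\Big]. \tag{6}$$

For a split source, put

$$Q_i=\sum_t\|u_i^t-u_i^{t-1}\|^2,\qquad V_i=\sum_{g,t}B_i(u_{ig}^t,u_{ig}^{t-1}).$$

Lemma 1 gives Σ_t ⟨ν_i^t, u_i^t⟩ ≤ T min_g ū_{ig} + 3√Q_i, and min_g ū_{ig} = U_i(s_i⁺). Summing (6) over g and t yields

$$T\,\Gamma(s^+)\le\sum_{i\text{ split}}\Big[a\,m_iB_i(u_i^*,u_i^\circ)+3\sqrt{Q_i}-aV_i\Big].$$

Every u_{ig}^t is within √(TQ_i) of u_i°. Writing w_i° = w_i(u_i°), we obtain from (3)

$$V_i\ge\frac{Q_i}{2\big(w_i^\circ+K\sqrt{TQ_i}\big)}\ge\min\Big\{\frac{Q_i}{4w_i^\circ},\ \frac{\sqrt{Q_i}}{4K\sqrt T}\Big\}.$$

If a ≥ 12K√T, it follows that 3√Q_i − aV_i ≤ 9w_i°/a. Thus

$$T\,\Gamma(s^+)\le\sum_{i\text{ split}}\Big[a\,m_iB_i(u_i^*,u_i^\circ)+9w_i^\circ/a\Big]. \tag{7}$$

With rounding, (6) holds for the rounded ν, and Lemma 1 holds for the rounded u. Replacing these by the exact values changes the sums by e^{O(Λ)}δ and changes √Q_i by at most 2δ√(Tm_i). Rounding the proposals also costs e^{O(Λ)}δ. We choose δ so that the total effect on Γ(s⁺) is at most εW/8.

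The clusterings are independent of s°. By (4), (7) and Lemma 3, there is a constant C₁ such that

$$\mathrm E[\Gamma(s^+)\mid s^\circ]\le\frac{C_1\Lambda}{DT}\Big(a\Lambda\,\Gamma(s^\circ)+\frac{W+\Gamma(s^\circ)}{a}\Big)+\frac{\varepsilon W}{8}.$$

Choose

$$D=T=\lceil C_2\Lambda^2\varepsilon^{-1/4}\rceil,\qquad a=\frac{T^2}{4C_1\Lambda^2},$$

with C₂ large. Then a ≥ 12K√T, and

$$\mathrm E[\Gamma(s^+)\mid s^\circ]\le\Gamma(s^\circ)/2+\varepsilon W/4 .$$

The initial gap is at most e^{O(Λ)}W, so O(Λ) stages give EΓ ≤ εW.

It remains to count messages. In one stage, clustering uses O(NPD′) messages. Gathering data, returning proposals and switching rates use O(ND′ + NP). By (4), the iterations use an expected

$$O\Big(TD'\sum_i\mathrm E\big[m_i\mathbf 1\{m_i>1\}\big]\Big)=O(NT\Lambda^2).$$

The total over all stages is O(NTΛ³). Each stage takes time O((P + T)D′), which gives the time bound. ■

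*Remark 1:* The bound is an average over the network. Heads transmit more than other nodes, and they learn the utilities and capacities in their groups. The protocol therefore gives up the privacy of link data noted in [3].

## V. LOWER BOUNDS FOR ARBITRARY TRIGGERING RULES

In this section all sources have the same utility U. It satisfies the curvature condition of Assumption 1, with U′(1) = 1; an example is U = log. All nodes know U and the topology. Only the capacities are private. They lie in [1, 8] and have O(log(1/ε)) bits.

### A. From Linear Equations to Networks

Consider equations ±v₁ ± … ± v_p = b, each with 2 ≤ p ≤ 4 distinct variables and |b| ≤ 1. Each variable occurs in at most five equations. Some equations are declared *active*. Let Φ(v) be the sum of the absolute residuals of the active equations.

Fix τ ∈ (0, 1/2] and η ∈ [0, 1], and build a network as follows.

- Each variable v gives two sources v⁺ and v⁻, which share a link of capacity 2.
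- Each equation gives two links. The first carries the p sources with the signs shown in the equation, and the second carries the p opposite sources.
- These two links have capacities p + τ(η + b) and p + τ(η − b) if the equation is active, and capacity 8 otherwise.

Every source uses at most six links, and every link carries at most four sources. The topology does not depend on which equations are active. Let S be the number of sources, and put Δ(s) = S − Σ_i s_i.

*Lemma 4:* In this network W = O(S), and every feasible s has the following properties.

(a) If some assignment bounded in absolute value by L ≤ 1/(2τ) satisfies each active equation within η, then Δ(s) ≤ Γ(s) + O(Sτ²L²).

(b) The assignment v = (s_{v⁺} − s_{v⁻})/(2τ) satisfies |v| ≤ 1/τ and Φ(v) ≤ 3Sη + 3Δ(s)/τ.

*Proof.* We have W = Σ_j p_j c_j, where the optimal prices p_j are at most U′(1/4). Hence W = O(S).

For (a), the rates 1 ± τv are feasible and have total utility at least −O(Sτ²L²). By concavity, the utility of s is at most −Δ(s).

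For (b), put g_v = 2 − s_{v⁺} − s_{v⁻} ≥ 0, so that Σ_v g_v = Δ(s) and s_{v^±} = 1 ± τv − g_v/2. The two links of an active equation bound its absolute residual by η + Σ g_v/(2τ), where the sum is over its variables. Now sum over the equations. ■

### B. Periodic Communication

*Theorem 2:* For small ε, there are arbitrarily large bounded-degree networks on which every ε-accurate clocked protocol needs Ω(ε^{-1/2}) periods. A periodic protocol therefore sends Ω(Nε^{-1/2}) messages on them.

*Proof.* Use the active equations v₀ = v₁, …, v_{k−1} = v_k and v₀ + v₁ = b, with b = ±1 and η = 0. The solution is v ≡ b/2, and Φ(v) ≥ |v_k − b/2|.

Information travels at most two edges per period. If k is large and the protocol stops within k/2 periods, the value v_k in Lemma 4(b) has the same law for both signs of b. For one sign, EΦ ≥ 1/2.

Lemma 4 then gives EΓ ≥ τ/6 − O(kτ²). This is Ω(1/k) when τ is a power of two close to a small constant times 1/k. Since εW = O(εk), accuracy fails when k is a small constant times ε^{-1/2}. The argument applies equally to any number of disjoint copies with the same b. ■

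### C. A Linear System That Detects Correlation

Let d be large, and put ℓ = log d, r = 20⌈log₂ d⌉ and q = (r² + 1)d. Alice and Bob hold symmetric d × d matrices X and Y. For i ≤ j, the pairs (X_{ij}, Y_{ij}) are independent and jointly Gaussian, with mean zero, variance (1 + δ_{ij})/(2d) and correlation ρ.

Either ρ = 0 or ρ = ρ₁ = ℓ²/d. By Fact 1, distinguishing these cases takes Ω(d²/ℓ⁴) bits.

*Lemma 5:* Using public coins and no communication, Alice can form A ∈ [−1, 1]^{q×q}, Bob can form A′ ∈ [−1, 1]^{q×q}, and both can form b with ‖b‖ ≤ 1. For a fixed power L of ℓ, the following hold with high probability.

(a) If ρ = ρ₁, there is z with ‖(A + A′)z − b‖ ≤ 2^{−r}d. Its entries, and all partial sums Σ_{i≤k} A_{ti}z_i and Σ_{i≤k} A′_{ti}z_i, are at most L in absolute value.

(b) If ρ = 0, there is y with yᵀ(A + A′) = 0 and yᵀb = 1. Its entries, and all partial sums Σ_{t≥k} y_tA_{ti} and Σ_{t≥k} y_tA′_{ti}, are at most L in absolute value.

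*Proof.* **Step 1: an eigenvalue count.** Draw θ publicly and uniformly from [1/2, 1]. Put

$$H=X+Y-\theta I,\qquad m=\lceil dF(\theta)+\ell\rceil .$$

Both m and d − m are Ω(d). The matrix X + Y has the law of √(1 + ρ) Z. By Fact 2, for each θ the m-th largest eigenvalue of Z is θ − Θ(ℓ/d) with high probability. Multiplication by √(1 + ρ₁) raises it by Θ(ℓ²/d).

Averaging over θ, we conclude that with high probability H has fewer than m positive eigenvalues if ρ = 0, and at least m if ρ = ρ₁.

For any fixed real λ, we have Pr(|λ − θ| ≤ d^{-2}) ≤ 4d^{-2}. The expectation of |λ − θ|^{-1} restricted to the complementary event is O(ℓ). Hence, with high probability,

$$\|X\|,\|Y\|\le2,\qquad\min_k|\lambda_k(H)|>d^{-2},\qquad\operatorname{tr}|H|^{-1}\le d\ell^2. \tag{8}$$

**Step 2: a witness for either outcome.** Let Π be the orthogonal projection onto the first m coordinates. Condition on θ and the eigenvalues. The eigenvectors of H are then Haar distributed.

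Suppose the positive spectral subspace V₊ has dimension at least m. It meets E = span(e₁, e_{m+1}, …, e_d) nontrivially. Choose a uniform unit vector x̂ in V₊ ∩ E.

By invariance under orthogonal maps preserving E, the vector x̂ is uniform on the unit sphere of E. So |x̂₁| ≥ 1/(ℓ√d) with high probability. Given V₊ and x̂, the eigenbasis inside V₊ is still Haar distributed. By (8), the expectation of x̂ᵀ|H|^{-1}x̂ is at most dℓ²/m = O(ℓ²). Thus, with high probability, x = x̂/x̂₁ satisfies

$$x\in V_+,\qquad\Pi x=e_1,\qquad\|x\|^2+x^{\mathsf T}|H|^{-1}x=\tilde O(d). \tag{9}$$

In the other case, the negative spectral subspace V₋ has dimension at least d − m + 1. The same argument with span(e₁, …, e_m) gives, with high probability, a vector v with

$$v\in V_-,\qquad\Pi v=v,\qquad v_1=1,\qquad\|v\|^2+v^{\mathsf T}|H|^{-1}v=\tilde O(d). \tag{10}$$

**Step 3: the equations.** Put κ_l = 8·2^{−l}. For 0 ≤ l, k < r, introduce unknowns z_{l,k} ∈ ℝ^d, and set z_{l,r} = 0. Impose

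$$(\kappa_lI-H)z_{l,k}-\kappa_lz_{l,k+1}=0,\qquad\Pi\sum_l\sqrt{\kappa_l}\,z_{l,0}=e_1. \tag{11}$$

Given x as in (9), let x_l be its spectral component in (κ_l/2, κ_l]. By (8), these components sum to x. Take

$$z_{l,k}=\kappa_l^{-1/2}(I-H/\kappa_l)^kx_l .$$

Then ‖z_{l,k}‖ ≤ 2^{−k}κ_l^{−1/2}‖x_l‖, so ‖z‖² ≤ (4/3)xᵀ|H|^{-1}x = Õ(d). Only the equations with k = r − 1 fail. Their total residual has norm at most √8·2^{−r}‖x‖.

Given v as in (10), use v as the multiplier of the last equation in (11). For the other equations use

$$y_{l,k}=-\kappa_l^{k+1/2}(\kappa_lI-H)^{-k-1}v,$$

with the inverse taken on V₋. The coefficients of all unknowns cancel, because

$$(\kappa_lI-H)y_{l,0}+\sqrt{\kappa_l}\,v=0,\qquad(\kappa_lI-H)y_{l,k}=\kappa_ly_{l,k-1}\quad(k\ge1).$$

The right-hand sides combine to v₁ = 1. For an eigenvalue −μ < 0,

$$\sum_{k\ge0}\frac{\kappa_l^{2k+1}}{(\kappa_l+\mu)^{2k+2}}=\frac{\kappa_l}{2\kappa_l\mu+\mu^2}\le\frac1{2\mu}.$$

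Hence the full multiplier vector satisfies ‖y‖² ≤ ‖v‖² + (r/2)vᵀ|H|^{-1}v = Õ(d).

**Step 4: spreading the witnesses.** Add d dummy unknowns to make (11) square, and divide the system by 32. Let A′ collect the terms containing Y, and let A collect the rest. By (8), both have norm at most one. A party whose matrix has larger norm replaces it by zero.

Draw independent public Haar orthogonal matrices O₁ and O₂. Replace A, A′, b, z, y by O₁AO₂ᵀ, O₁A′O₂ᵀ, O₁b, O₂z, O₁y.

Each quantity to be bounded in (a) or (b) is now the inner product of a uniform unit vector in ℝ^q with an independent vector of norm Õ(√d). For the partial sums in (a), condition on O₂ and use a row of O₁. For those in (b), condition on O₁ and use a row of O₂. Such an inner product exceeds ℓ/√q times that norm with probability at most 2e^{−ℓ²/2}. A union bound over O(q²) quantities completes the proof. ■

### D. A Sparse System with Many Cuts

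Approximate each entry within 2^{−r} by a signed binary expansion

$$\tilde A_{ti}=\sum_{k=1}^r\sigma_{tik}2^{-k},\qquad\sigma_{tik}\in\{-1,1\}.$$

Alice's *array* consists of the following variables and equations.

- Column i is a chain of variables ζ_{tik}, ordered lexicographically by (t, k), with equations making consecutive variables equal.
- Cell (t, i) has variables f_k and f′_k for k ≤ r, with f_{r+1} = 0. Its equations are f_k = f′_k and both versions of f_k + f′_k = f_{k+1} ± ζ_{tik}. Only the version with sign σ_{tik} is active.
- Row t has variables π_{ti} with π_{t0} = 0 and π_{ti} = π_{t,i−1} + f₁, where f₁ belongs to cell (t, i).

If column i has the common value z_i and the equations hold, then f₁ = Ã_{ti}z_i and π_{tq} = (Ãz)_t. Bob has a similar array for A′, with outputs π′_{tq}.

Join the arrays by 2q chains, each with q new variables and equality equations. Half of them connect the first variables of corresponding columns. The others carry the values π_{tq} to Bob. There we impose that the end of the t-th chain plus π′_{tq} equals b_t, rounded toward zero to r bits.

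All equations are active except the unused signed versions. The system has the form required in Section V-A and has Θ(q²r) variables. Put η = 2^{−r/2}.

*Lemma 6:* In case (a) of Lemma 5, some assignment bounded by 2L satisfies each active equation within η. In case (b), every assignment bounded by d³ has Φ = Ω(1/L).

*Proof.* In case (a), propagate z exactly through both arrays. The variables ζ and f are bounded by L, and the variables π by L + q2^{−r}L. Only the final equations have residuals. These are 2^{−r}Õ(d) ≤ η.

In case (b), let z list the first variables of Alice's columns. Tracing the residuals along her columns gives

$$\zeta_{ti1}=z_i+\sum_{k\le t}e_{ki},\qquad\sum_{k,i}|e_{ki}|\le\Phi .$$

Within a cell, each residual enters f₁ with coefficient at most one in absolute value. Hence

$$\pi_{tq}=\sum_i\tilde A_{ti}\zeta_{ti1}+e_t,\qquad\sum_t|e_t|\le\Phi .$$

Replacing Ã by A changes Σ_t y_tπ_{tq} by at most q²L2^{−r}d³ = o(1). Therefore

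$$\sum_ty_t\pi_{tq}=y^{\mathsf T}Az+\sum_{k,i}e_{ki}\sum_{t\ge k}y_tA_{ti}+\sum_ty_te_t+o(1)=y^{\mathsf T}Az+O(L\Phi)+o(1).$$

The same holds for Bob, with the residuals of the connecting chains included in e_{1i}. The final equations now give

$$1=y^{\mathsf T}b=y^{\mathsf T}(A+A')z+O(L\Phi)+o(1)=O(L\Phi)+o(1).$$

Hence Φ = Ω(1/L). ■

### E. The Message Lower Bound

*Theorem 3:* For every small ε and every n ≥ 1, there is a topology of maximum degree six with N = n·Θ̃(ε^{-1/2}) pairs and the following property. Suppose a clocked protocol is ε-accurate for all the capacity assignments allowed in this section. Suppose it uses messages of at most β bits, stops within 𝒯 periods, and sends at most M messages in expectation. Then

$$M\big(\beta+\log(\mathcal T/\varepsilon)\big)\ \ge\ \frac{N\,\varepsilon^{-1/4}}{\log^{O(1)}(1/\varepsilon)} .$$

*Proof.* Apply the construction of Section V-A to the system of Section V-D. The resulting network has S = Θ̃(d²) sources. Choose d as large as possible subject to S²L⁶ ≤ 1/ε, so that d = Θ̃(ε^{-1/4}). Let τ be the largest power of two not exceeding 1/(SL⁴). The topology consists of n disjoint copies of this network.

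By Lemmas 4–6, with high probability every feasible allocation of one copy satisfies

$$\Delta\le\Gamma+O(\tau/L^2)\ \text{ if }\rho=\rho_1,\qquad\Delta=\Omega(\tau/L)\ \text{ if }\rho=0. \tag{12}$$

The second bound uses 1/τ ≤ d³ and Sη = o(1/L).

Draw the capacities of the copies independently under ρ₁. For k = 1, …, q, let *cut k* of a copy consist of the 4q sources that represent the k-th variables of its 2q connecting chains. These cuts are disjoint, and each separates the two arrays.

The expected gap per copy averages O(εS) = O(τ/L²). The expected number of messages received by a cut averages at most M/(nq). By Markov's inequality, some copy and cut satisfy both bounds within a factor of three. Fix them.

Alice and Bob now simulate this copy on their inputs X and Y. The other copies are disconnected from it and have no effect. Both parties simulate the sources in the cut, which have no private data. Every other node is simulated by the party on its side, and Alice takes the capacity-2 links of the cut variables.

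Whenever a link sends a message to a source in the cut, its owner forwards the message, its period and its endpoints to the other party. To keep the order, each party announces the next period in which it would forward a message if it received nothing further. They then process the earlier announcement. This costs O(β + log(𝒯d)) bits per forwarded message.

Both parties therefore know the states and rates of the cut sources at all times. In particular, each party can compute the loads on its own links, so load measurements need no communication.

The parties reject if more than 30M/(nq) messages would be forwarded. Otherwise, at the end, Alice sends the total rate of her sources to precision d^{-10}, and Bob announces acceptance if the resulting estimate of Δ is at most τL^{-3/2}.

By (12) and Markov's inequality, they accept with probability at least 0.9 − o(1) under ρ₁. Under ρ = 0, feasibility and (12) make the acceptance probability o(1). Fact 1 gives

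$$\frac{M}{nq}\big(\beta+\log(\mathcal Td)\big)+O(\log d)=\Omega(d^2/\ell^4).$$

Since q = Θ̃(d) and N = n·Θ̃(d²), the theorem follows. ■

*Remark 2:* Some limit on message length and running time is necessary, because either a long message or the time at which it is sent can encode arbitrarily many bits. The degrees are bounded, so counting a broadcast as one message changes only the constant.

*Remark 3:* Theorem 1 fails without curvature. For U(s) = s − 1, the term O(Sτ²L²) in Lemma 4 vanishes. The proof of Theorem 3 then works with τ = Θ(1/L) and ε of order 1/(SL³). It gives Ω̃(ε^{-1/2}) messages per pair for throughput maximization, under the same limits on message length and time.

## VI. CONCLUSION

Under Assumption 1, consider protocols with O(Λ)-bit messages and running time polynomial in N/ε. Theorems 1 and 3 show that their optimal worst-case cost is ε^{-1/4} messages per source–link pair, up to powers of Λ. By Theorem 2, periodic communication costs at least the square of this, and the running time in Theorem 1 is optimal up to powers of Λ. In the protocol that attains the bound, the pattern of messages depends only on the topology and the coins. State dependent thresholds therefore cannot improve the worst-case exponent. Whether the same bound can be met at every individual node, or without disclosing data to cluster heads, remains open.
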